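\documentclass{article}

\usepackage[margin=1.1in]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newcommand{\tQ}{\widetilde{Q}}
\newcommand{\blog}{\beta_{log,t}}
\newcommand{\breg}{\beta_{reg,t}}
\DeclareMathOperator*{\argmax}{arg\,max}

\title{Using the Mean Value Theorem to Prove\\ Convergence of Logarithmic Q-learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Logarithmic Q-learning stores its value estimates on a logarithmic scale and updates them with two step-sizes. Van Seijen, Fatemi, and Tavakoli showed that it converges to the optimal action-value function with probability 1. We give a short, self-contained proof of their theorem. Each operation of the method is an average, so the estimates never leave a fixed interval. On that interval, the mean value theorem turns the logarithmic update into a regular one whose step-size is multiplied by a factor tending to 1. A brief martingale argument finishes the proof, without appeal to any stochastic-approximation theorem. Two examples show that the restrictions on the individual step-sizes cannot be dropped.
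\end{abstract}

\section{Introduction}

In reinforcement learning with sparse rewards and a low discount factor, action gaps can vary over many orders of magnitude, which makes function approximation difficult. Logarithmic Q-learning \citep{vanseijen2019} addresses this by learning the logarithms of the values. Because averaging logarithms introduces a bias, the method first takes a small step towards its target in the regular space, and only then averages in the log-space. The main theorem of \citet{vanseijen2019} says that, for tabular representations, the bias disappears as the first step shrinks and the estimates converge to the optimal values.

The original proof estimates the error of one update by comparing the logarithm with three auxiliary linear functions and their inverses. It then passes the resulting recursion to the stochastic-approximation lemma of \citet{singh2000}. To conclude that the error vanishes, it also needs bounds on the iterates, which it does not establish. The closest later work is that of \citet{fatemi2022}, who treat a class of convex or concave mappings. They point out the missing bound and make a bounded temporal-difference error a hypothesis. Their proof, too, combines an error estimate with external stochastic-approximation results.

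Our contribution is a proof that needs no auxiliary functions, no concavity, no boundedness hypothesis, and no stochastic-approximation lemma. It rests on two observations. First, the new estimate always lies between the old estimate and the target, which keeps the iterates bounded and away from the singularity of the logarithm. Second, the update rule says that one increment of the logarithm is a multiple of another, so the mean value theorem, applied to both sides, removes the logarithm exactly. The remaining recursion is simple enough to treat directly.

\section{Problem Setting}

We work with a Markov decision process (MDP) that has finite state and action sets $\mathcal{S}$ and $\mathcal{A}$, transition probabilities $P(s,a,s')$, rewards $R(s,a,s')$, and discount factor $\gamma\in(0,1)$. Let $R_{max}:=\max|R(s,a,s')|$, and let $\|\cdot\|$ be the maximum norm. The optimal action-value function $Q^*$ is 0 at terminal states, if there are any, and satisfies the Bellman equation
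\begin{equation}
Q^*(s,a)=\sum_{s'}P(s,a,s')\Big(R(s,a,s')+\gamma\max_{a'}Q^*(s',a')\Big).
\label{eq:bellman}
\end{equation}

At time $t$, the agent has a non-terminal state $s_t$, an action $a_t$, and two step-sizes, all of which may depend on the past. Let $\mathcal{F}_t$ be the history up to and including these quantities. Given $\mathcal{F}_t$, a successor $s'_t$ is drawn from $P(s_t,a_t,\cdot)$, and the reward is $r_t=R(s_t,a_t,s'_t)$. Along a trajectory $s_{t+1}=s'_t$. We do not require this, so episodes and update sweeps are covered as well.

The proof uses one result from probability, the convergence theorem for square-integrable martingales \citep[Section 12.13]{williams1991}: \emph{if each $X_t$ is square-integrable and $\mathcal{F}_{t+1}$-measurable, $\mathbb{E}[X_t\mid\mathcal{F}_t]=0$, and $\sum_t\mathbb{E}[X_t^2\mid\mathcal{F}_t]<\infty$ w.p.~1, then $\sum_t X_t$ converges w.p.~1.}

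\section{Proof of Convergence}

\subsection{Definitions and Theorem}

Logarithmic Q-learning uses the mapping
\[
f(x):=c\ln(x+\gamma^k)+d,\qquad x>-\gamma^k,
\]
with hyper-parameters $c>0$, $d$, and $k$. It splits the reward into $r_t^+:=\max(r_t,0)$ and $r_t^-:=\max(-r_t,0)$ and keeps a table for each component, $\tQ_t^+$ and $\tQ_t^-$. Its estimates in the regular space are
\[
Q_t^\pm:=f^{-1}(\tQ_t^\pm)\quad;\quad Q_t:=Q_t^+-Q_t^-.
\]
At terminal states $Q_t^\pm$ is held at 0. Elsewhere, the initial entries of $\tQ^\pm_0$ are arbitrary real numbers. At time $t$, the method picks $\tilde a_t\in\argmax_{a'}Q_t(s'_t,a')$ and changes only the entries at $(s_t,a_t)$:
\begin{align}
U_t^\pm&:=r_t^\pm+\gamma\,Q_t^\pm(s'_t,\tilde a_t),\label{eq:target}\\
\hat U_t^\pm&:=Q_t^\pm(s_t,a_t)+\breg\big(U_t^\pm-Q_t^\pm(s_t,a_t)\big),\label{eq:reg}\\
\tQ_{t+1}^\pm(s_t,a_t)&:=\tQ_t^\pm(s_t,a_t)+\blog\big(f(\hat U_t^\pm)-\tQ_t^\pm(s_t,a_t)\big).\label{eq:log}
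\end{align}
We write $\alpha_t:=\blog\cdot\breg$, and we let $\alpha_t(s,a)$ be $\alpha_t$ if $(s,a)=(s_t,a_t)$ and 0 otherwise.

Two conventions are implicit in the original theorem and used in its proof. First, as for regular Q-learning, step-sizes are summed per state-action pair; otherwise a pair might never be updated. Second, $\blog$ and $\breg$ are averaging weights, so each lies in $[0,1]$. Section~\ref{sec:large} treats step-sizes outside this range and shows that the theorem can then fail.

\begin{theorem}[\citealp{vanseijen2019}]
\label{thm:main}
Suppose that, w.p.~1 and for every non-terminal pair $(s,a)$:
\begin{enumerate}
\item $0\le\alpha_t\le1$ for all $t$;
\item $\sum_{t=0}^\infty\alpha_t(s,a)=\infty$;
\item $\sum_{t=0}^\infty\alpha_t(s,a)^2<\infty$;
\item $\lim_{t\to\infty}\breg=0$.
\end{enumerate}
Then $Q_t\to Q^*$ w.p.~1.
\end{theorem}

\subsection{Proof - part 1}

In part 2 we show that, on every run satisfying condition 4, the tables $Q_t^\pm$ are bounded and
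\begin{equation}
Q_{t+1}^\pm(s_t,a_t)=(1-\alpha_t)\,Q_t^\pm(s_t,a_t)+\alpha_t\big(U_t^\pm+e_t^\pm\big),
\qquad\text{with } e_t^\pm\to0.
\label{eq:linear}
\end{equation}
Here we deduce the theorem. Let $\Delta_t:=Q_t-Q^*$ and $L:=\limsup_t\|\Delta_t\|$. Since $L$ is finite, it suffices to prove $L\le\gamma L$.

Define the noise at the solution,
\[
w_t:=r_t+\gamma\max_{a'}Q^*(s'_t,a')-Q^*(s_t,a_t).
\]
It is bounded by a constant, and $\mathbb{E}[w_t\mid\mathcal{F}_t]=0$ by (\ref{eq:bellman}). Fix a non-terminal pair $(s,a)$ and abbreviate $\lambda_t:=\alpha_t(s,a)$. Because $U_t^+-U_t^-=r_t+\gamma\max_{a'}Q_t(s'_t,a')$, the difference of the two equations (\ref{eq:linear}) gives, for all $t$,
\begin{equation}
\Delta_{t+1}(s,a)=(1-\lambda_t)\,\Delta_t(s,a)+\lambda_t(w_t+g_t),
\label{eq:delta}
\end{equation}
where $g_t:=\gamma\max_{a'}Q_t(s'_t,a')-\gamma\max_{a'}Q^*(s'_t,a')+e_t^+-e_t^-$. We have $|g_t|\le\gamma\|\Delta_t\|+|e_t^+|+|e_t^-|$, so $\limsup_t|g_t|\le\gamma L$.

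By conditions 1 and 3, the martingale convergence theorem applies to $X_t=\lambda_tw_t$. Hence, w.p.~1, the tails $T_t:=\sum_{j\ge t}\lambda_jw_j$ exist and tend to 0. The rest of the argument concerns a single such run. Since $T_{t+1}=T_t-\lambda_tw_t$, adding the tail cancels the noise in (\ref{eq:delta}): the sequence $D_t:=\Delta_t(s,a)+T_t$ satisfies
\[
D_{t+1}=(1-\lambda_t)D_t+\lambda_t(g_t+T_t).
\]
Take any $h>\gamma L$. From some time $n$ on, $|g_t+T_t|\le h$, and therefore $|D_{t+1}|-h\le(1-\lambda_t)(|D_t|-h)$. Iterating gives
\[
|D_t|-h\;\le\;\big(|D_n|-h\big)\prod_{j=n}^{t-1}(1-\lambda_j),
\]
and the product tends to 0 by condition 2. Thus $\limsup_t|\Delta_t(s,a)|=\limsup_t|D_t|\le\gamma L$. There are finitely many pairs, and $\Delta_t$ is 0 at terminal states, so $L\le\gamma L$ w.p.~1.

\subsection{Proof - part 2}

Let $I=[m,M]$ be the smallest interval that contains $0$, $R_{max}/(1-\gamma)$, and all entries of $Q_0^+$ and $Q_0^-$. Each of these finitely many numbers exceeds $-\gamma^k$, so $m+\gamma^k>0$. Fix either sign and write
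\[
x:=Q_t^\pm(s_t,a_t),\qquad x':=Q_{t+1}^\pm(s_t,a_t),\qquad u:=U_t^\pm,\qquad\hat u:=\hat U_t^\pm.
\]
Updates (\ref{eq:reg}) and (\ref{eq:log}) become
\begin{equation}
\hat u-x=\breg\,(u-x)\quad;\quad f(x')-f(x)=\blog\big(f(\hat u)-f(x)\big).
\label{eq:two}
\end{equation}

Suppose that all entries of $Q_t^\pm$ lie in $I$. By (\ref{eq:target}), $u$ is a convex combination of $r_t^\pm/(1-\gamma)\in I$ and one of these entries, so $u\in I$. By (\ref{eq:two}), $\hat u$ lies between $x$ and $u$, and, since $f$ is increasing, $x'$ lies between $x$ and $\hat u$. Hence $x'\in I$. By induction, every update is well defined and both tables stay in $I$.

Now apply the mean value theorem to both sides of the second equation in (\ref{eq:two}). It gives a point $\xi$ between $x$ and $x'$ and a point $\eta$ between $x$ and $\hat u$ (endpoints allowed) with
\[
f'(\xi)\,(x'-x)=\blog\,f'(\eta)\,(\hat u-x)=\alpha_t\,f'(\eta)\,(u-x).
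\]
Since $f'(\eta)/f'(\xi)=(\xi+\gamma^k)/(\eta+\gamma^k)$, this says
\begin{equation}
x'-x=\alpha_t\big(u-x+e_t^\pm\big),\qquad\text{where }\;e_t^\pm:=\frac{(\xi-\eta)(u-x)}{\eta+\gamma^k}.
\label{eq:mvt}
\end{equation}
Both $\xi$ and $\eta$ lie between $x$ and $\hat u$, so $|\xi-\eta|\le\breg|u-x|$ and
\begin{equation}
|e_t^\pm|\le\breg\,\frac{(M-m)^2}{m+\gamma^k}.
\label{eq:bound}
\end{equation}
This tends to 0 by condition 4, which proves (\ref{eq:linear}) and the theorem.\hfill$\square$

\section{Analysis of Step-Size Effects}

The proof above is complete. This section examines the two assumptions that concern the individual step-sizes rather than their product.

\subsection{Effect of Step-Sizes Above One}
\label{sec:large}

Condition 1 alone would allow $\blog>1$. Under that reading the theorem is false, even for a deterministic MDP with zero initial values.

Take two states that alternate, a single action, and a reward of 1 on every step. Let $\gamma=1/2$, so that $Q^*=2$. Let $k\ge7$, $Q_0^\pm=0$, $\blog=3$, and $\breg=1/(t+4)$. Conditions 1--4 hold, all updates are defined because $\breg\in[0,1]$, and $Q_t^-$ remains 0. Put $y_t:=Q_t^+(s_t,a_t)+\gamma^k>0$, so that $y_0=y_1=2^{-k}$. The update at time $t$ bootstraps from the value $y_{t+1}-\gamma^k$ and produces the value $y_{t+2}-\gamma^k$, where
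\[
y_{t+2}=\frac{(\hat U_t^++\gamma^k)^3}{y_t^2}\ge\frac{(1+y_{t+1}/2)^3}{(t+4)^3\,y_t^2}.
\]
The ratios $\rho_t:=y_{t+1}/y_t$ therefore satisfy
\[
\rho_1\ge8^{k-2}\ge8^5\quad;\quad\rho_{t+1}\ge\frac{\rho_t^2}{(2t+8)^3}\ge\frac{\rho_t^2}{8^{t+3}}.
\]
By induction, $\rho_t\ge8^{t+4}$ for $t\ge1$, so $Q_t\to\infty$.

Unbounded tables are the only way in which convergence can fail. Specifically, \emph{for any real step-sizes that satisfy conditions 1--4 and for which the updates are defined, $Q_t\to Q^*$ on almost every run on which $\tQ_t^+$ and $\tQ_t^-$ are bounded.} On such a run, enlarge $I$ to a compact interval in $(-\gamma^k,\infty)$ that contains all entries of $Q_t^\pm$ for all $t$. We still have $u\in I$ and identity (\ref{eq:mvt}). Condition 4 gives $\hat u-x\to0$, so $\eta-x\to0$ and $\eta+\gamma^k$ is eventually bounded away from 0. Thus $e_t^\pm$ is bounded. Condition 3 gives $\alpha_t\to0$, so $x'-x\to0$ by (\ref{eq:mvt}), and $\xi-x\to0$. It follows that $\xi-\eta\to0$ and $e_t^\pm\to0$, and part 1 applies unchanged.

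\subsection{Effect of a Constant Step-Size in the Regular Space}

Theorem 1 of \citet{fatemi2022} is stated with $\alpha_t\to0$ in place of condition 4. That weaker condition does not suffice, because of the bias from Jensen's inequality that both earlier papers describe.

Take one non-terminal state with a single action, which ends the episode with reward 0 or 1, each with probability $1/2$. Let $Q_0^\pm=0$, $\breg=1$, and $\blog=1/(t+1)$. Conditions 1--3 hold and $\alpha_t\to0$. All values and targets stay in $[0,1]$, where $f$ is concave and $f'$ lies between two positive constants. However, $Q_t^-=0$ and $\tQ_t^+$ is the mean of $f(r_0),\dots,f(r_{t-1})$. By the strong law of large numbers, w.p.~1,
\[
Q_t\to\sqrt{\gamma^k(1+\gamma^k)}-\gamma^k<\tfrac12=Q^*.
\]

\section{Discussion and Future Work}

Several ingredients of the proof come from earlier work. The plan of reaching (\ref{eq:linear}) and subtracting the two components is that of \citet{vanseijen2019}. The invariant interval adapts the usual induction for the boundedness of regular Q-learning \citep{gosavi2006}. Part 1 is a compact form of the classical contraction argument \citep{jaakkola1994,tsitsiklis1994}; see \citet[Lemma 2]{belomestny2026} for a recent martingale treatment of bounded iterates, and \citet{regehr2021} for an elementary proof for regular Q-learning through the action-replay process. Measuring the noise at $Q^*$ follows \citet{szepesvari1999} and \citet{wainwright2019}, and adding the tail of the noise series is the perturbed-state device of stochastic approximation \citep{kushner2003}. What we add is that the invariant interval survives the mapping, and that the mean value theorem then replaces the error analysis. Having boundedness in advance is also what keeps part 1 short.

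The logarithm plays only a small role. For any mapping with a continuous, non-zero derivative on $I$, part 2 gives a regular update with step-size $\alpha_tf'(\eta)/f'(\xi)$. The ratio tends to 1 by uniform continuity, so Theorem~\ref{thm:main} holds for every such mapping, whether or not it is convex or concave.

The constant in (\ref{eq:bound}) is harmless for convergence, but it is very large when $\gamma^k$ is small, as it is in practice. Useful finite-time guarantees would need a finer analysis of the iterates near the singularity of $f$, which we leave open.

\end{document}
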